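# Optimal inference for the untruncated conditional Kendall's tau under bivariate right censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately Kendall's tau of a pair $(Y_1,Y_2)$, given the value of a $d$-dimensional covariate, can be estimated when one or both variables are right censored. The censoring is conditionally independent of the pair, the margins are continuous, and the conditional law has known smoothness of order $s\le 2$ in the covariate. The unconditional case $d=0$ is included. We construct a confidence interval for the untruncated coefficient that is valid for every sample size and every censoring law. If the covariate density is locally bounded away from zero and infinity, its length attains the minimax rate up to a constant, with no knowledge of the censoring. This rate solves an explicit equation. It depends on the censoring law only through the probability $g(a)$ that both variables can be followed until their marginal survival falls below $a$. The uncensored rate $n^{-s/(2s+d)}$ is attainable if and only if $\int_0^1\{a^2/g(a)\}^{s/(s+d)}\,\mathrm da<\infty$. In the Koziol–Green model with one censored variable, this allows any censoring proportion below $(3s+d)/(4s+d)$, although uniform estimation of the copula at that rate is impossible above $1/2$.

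**MSC 2020 subject classifications:** Primary 62G05, 62N02; secondary 62C20, 62G15, 62H20.

**Keywords and phrases:** Concordance index, conditional copula, confidence interval, insufficient follow-up, Kendall's tau, minimax rate.

## 1. Introduction

The dependence between two lifetimes $Y=(Y_1,Y_2)$ often changes with a covariate $X\in\mathbb R^d$. Let $F_x$ be the law of $Y$ given $X=x$ and let $S_x(y)=\mathbb P(Y\ge y\mid X=x)$, where vectors are compared componentwise. When the marginal survival functions $S_{1x}$ and $S_{2x}$ are continuous, the dependence is encoded by the copula $\mathcal C_x$ of $F_x$. Its usual summary is the conditional Kendall's tau
$$
\tau_x=4\int\mathcal C_x\,\mathrm d\mathcal C_x-1=4\int S_x\,\mathrm dF_x-1. \tag{1.1}
$$
For $d=0$ this is the ordinary Kendall's tau. When $Y_2$ is a score predicting $Y_1$, the number $(1+\tau_x)/2$ is its concordance index.

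For complete data, kernel estimators of $\tau_x$ are studied in [8], [10] and [20]. Bouezmarni, Camirand Lemyre and El Ghouch [3] let $Y_1$ be right censored, and prove weak convergence of an estimator of $\mathcal C_x$ away from the upper tail of $Y_1$. Their application, however, concerns $\tau_x$, which depends on the whole copula. They point out that (1.1) must be truncated at a level which they see no way to estimate without restrictive assumptions, and that the untruncated estimator calls for caution. For two censored variables, they suggest a parametric model for the copula of the censoring times.

The tail is a difficulty even without covariates. Wang and Wells [21] give estimable bounds on its contribution, and Oakes [17] characterizes when a simple estimator is consistent. Inverse-probability weighting is developed in [15] for Kendall's tau, and in [7] for general U-statistics under sufficient integrability conditions. For the concordance index it is standard to truncate the parameter [18], as is also done in the recent bounds under dependent censoring of [13]. The bivariate survival estimators of [6] and [9] are analysed on rectangles where the probability of being at risk stays positive. Slower rates caused by tails are known for the Kaplan–Meier estimator [5] and for inverse weighting in econometrics [12]. To our knowledge, the best possible rate for (1.1) under a general censoring law has not been found, even for $d=0$ and a single censored variable.

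We find this rate and attain it without a truncation level or a model for the censoring. The data are $n$ independent copies of $(X,T_1,T_2,\delta_1,\delta_2)$, where $T_j=\min(Y_j,C_j)$ and $\delta_j=\mathbb I(Y_j\le C_j)$. The vector $C=(C_1,C_2)$ is independent of $Y$ given $X$, and the censoring scheme of [3] is the case $C_2=\infty$. We assume that $z\mapsto F_z$ has known smoothness of order $s\le2$ at $x$ and, for statements about rates, that the density of $X$ is bounded above and below near $x$. The law of $C$ may have any copula and need not be continuous in the covariate.

Section 2 constructs the estimator and the confidence interval. Section 3 states matching upper and lower bounds and derives an integral test for the uncensored rate. Section 4 works out examples, and Section 5 discusses the scope of the results. The assumptions are listed in Appendix A. Appendices B to D contain the proofs, which use the lemmas of Appendix E.

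## 2. A layered estimator of $\tau_x$

We place the origin of the covariate space at $x$ and write $F,S,S_j$ for $F_x,S_x,S_{jx}$. In terms of the double hazard $\Phi_z(\mathrm dy)=F_z(\mathrm dy)/S_z(y)$ of [6], with $\Phi=\Phi_x$, we have $\tau_x=4\int S^2\,\mathrm d\Phi-1$.

We cut the plane into layers on which $\min\{S_1(y_1),S_2(y_2)\}$ is of order $e^{-k}$. Each layer receives its own bandwidth, chosen by a pilot that inspects the numbers at risk.

Below, $1-\alpha$ is the confidence level and $s,L$ are the parameters of Assumption (A2). The constants $c_0$, $b_*$ and $A$ are fixed in the proofs. Let $N=\lceil3/\alpha\rceil$ and $m=n/(6N+10)$. We use $3N+5$ disjoint subsamples whose sizes are independent Poisson variables with mean $m$.

### 2.1. Weights, paths and scans

Choose disjoint closed balls $Q_0,\dots,Q_d$ in the unit ball, centred at the vertices of a regular simplex with centre $0$. Take them so small that, for any points $z_\ell\in Q_\ell$, the origin is interior to the convex hull of $z_0,\dots,z_d$. Its barycentric coordinates $p_\ell(z_0,\dots,z_d)$ are then positive and Lipschitz. For $d=0$, set $Q_0=\{0\}$ and $p_0=1$.

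Fix a subsample and a *level* $\eta\in(0,1]$, and use the bandwidth $h=(c_0\eta/L)^{1/s}$. Let $R_\ell(y)$ be the number of individuals with $X_i\in hQ_\ell$ and $T_i\ge y$. Let $\bar X_\ell(y)$ be their mean covariate and put $R=\min_\ell R_\ell$. For $z\in hQ_\ell$ and $R(y)\ge1$, define
$$
\widehat w(z,y)=\widehat w_\ell(y)=\frac{p_\ell\{\bar X_0(y)/h,\dots,\bar X_d(y)/h\}}{R_\ell(y)},
$$
and set $\widehat w(z,y)=0$ otherwise. Like the local linear hazard weights of [16], these weights satisfy
$$
\sum_i\widehat w(X_i,y)\,\mathbb I(T_i\ge y)\,(1,X_i)=(1,0)\qquad\text{if }R(y)\ge1. \tag{2.1}
$$

For $u\in(0,\infty]$, let $\Gamma_u$ be the path that runs along the first axis from the origin to $(u,0)$ and then vertically upwards. Write $\Gamma[y]$ for the part of the path up to $y$. For a vector $v$, let $v^u$ be the last point $t\in\Gamma_u$ with $t\le v$. Then $T^u=\min(Y^u,C^u)$. The indicator $\delta^u=\mathbb I(Y^u\le C^u)$ is observed, since it equals $\delta_1$ if $T_1<u$ and $\delta_2$ otherwise.

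Each path thus carries a univariate censoring problem. This reduction goes back to Campbell and Földes [4], and a version along rays is used in [2]. In the spirit of Beran's estimator [1], put
$$
\widehat S(y)=\exp\Big\{-\sum_i\delta_i^u\,\widehat w(X_i,T_i^u)\,\mathbb I(T_i^u<y)\Big\},\qquad y\in\Gamma_u .
$$

Let $b\ge1$ and let $y^\circ$ be an endpoint on the path, possibly at infinity. The *$(\eta,b)$-scan* starts at the origin and visits the points $t\le y^\circ$ of the path for as long as
$$
\widehat S(t)\ge\eta\qquad\text{and}\qquad R(t)\ge b\,\widehat S(t)/\eta. \tag{2.2}
$$
Both $\widehat S$ and $R$ are left-continuous step functions along the path. Hence a scan that visits the origin has a last point $y^*$. We call the scan *complete* if $y^*$ exists and either $y^*=y^\circ$ or $\widehat S(y^*+)<\eta$.

### 2.2. The pilot

For a *depth* $K\ge1$ and $0\le k\le K$, set
$$
a_k=e^{-k},\qquad\lambda=e^{-2K}/b_*,\qquad b_k=a_k^2/\lambda=b_*e^{2(K-k)} .
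$$
A pilot uses three subsamples, one for each of the following steps.

*Step 1.* Run an $(a_K,b_*)$-scan along each of the two axes, with endpoint at infinity. If both are complete, let $t_{jk}$ be the last point of axis $j$ at which $\widehat S\ge a_k$, for $1\le k\le K$, and put $t_{j0}=0$. The strips
$$
E_k=(t_{1,k-1},t_{1k}]\times(0,t_{2k}],\qquad E_k'=(0,t_{1,k-1}]\times(t_{2,k-1},t_{2k}]
$$
partition $(0,t_{1K}]\times(0,t_{2K}]$. We describe what is done with $E_k$. The strips $E_k'$ are always treated in the same way, with the coordinates exchanged.

*Step 2.* For each integer $q\in[b_k,b_k^2]$, let $\eta=a_k/q$ and run an $(\eta,b_k)$-scan of the first axis with endpoint $(t_{1k},0)$. If it reaches the endpoint, form the grid $t_{1,k-1}=u_0<\dots<u_J=t_{1k}$ whose interior points are the jump points of $t\mapsto\lfloor-q\log\widehat S(t,0)\rfloor$.

*Step 3.* For $1\le i\le J$, run an $(\eta,b_k)$-scan of $\Gamma_{u_i}$ with endpoint $(u_i,t_{2k})$. If all these scans are complete, call $q$ *admissible*.

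Take the largest admissible $q$ and put $\eta_k=a_k/q$. For this $q$, let $v_i$ be the height of the last point of the $i$th scan in Step 3. Using the estimator $\widehat S$ of that step, define
$$
D_k=\bigcup_{i=1}^J(u_{i-1},u_i]\times(0,v_i],\qquad\widetilde S(y)=\widehat S(u_i,y_2)\quad\text{for }y\in(u_{i-1},u_i]\times(0,v_i].
$$
The pilot *succeeds at depth $K$* if both scans of Step 1 are complete, every strip has an admissible $q$, and each of the two families of strips satisfies
$$
\sum_{k=1}^Ka_k\eta_k\le\lambda. \tag{2.3}
$$

### 2.3. The estimator and the confidence interval

Run $N+1$ pilots, numbered $0,\dots,N$. Let $K^{(i)}\ge0$ be the largest $K$ such that pilot $i$ succeeds at all depths $1,\dots,K$. It is finite, because success at depth $K$ requires at least $e^K$ observations. Put $\widehat K=\min_{1\le i\le N}K^{(i)}$, and take $D_k,\eta_k,\widetilde S$ from pilot $0$ at depth $\widehat K$.

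Two subsamples remain. From the first, compute $\widehat w$ and $\widehat S$ on $D_k$ at level $\eta_k$, and let $\bar S=\min(\widehat S,e^8\widetilde S)$. With $i$ running over the second, put
$$
\widehat\theta=\sum_{k=1}^{\widehat K}\sum_i\delta_{1i}\delta_{2i}\,\mathbb I(T_i\in D_k)\,\widehat w(X_i,T_i)\,\bar S(T_i)^2 .
$$
Define $\widehat\theta'$ likewise from the strips $E_k'$. The estimator and the interval are
$$
\widehat\tau_x=4(\widehat\theta+\widehat\theta')-1,\qquad\widehat I=\big[\widehat\tau_x-Ae^{-2\widehat K},\ \widehat\tau_x+Ae^{-2\widehat K}\big].
$$
We report $\widehat\tau_x=0$ and $\widehat I=[-1,1]$ instead if the subsample sizes add up to more than $n$, if $\widehat K=0$, or if pilot $0$ fails at depth $\widehat K$.

## 3. Main theoretical results

Let $\mathcal P$ be the set of laws satisfying Assumptions (A1) and (A2). These put no restriction on the law of $(X,C)$.

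A *censoring profile* is a nondecreasing, left-continuous function $g:(0,1]\to[0,1]$. The class $\mathcal P(g)\subset\mathcal P$ adds the design condition (A3) and the condition (A4). The latter says that, with probability at least $g(a)$, both variables can be followed until their marginal survival falls below $a$.

Put $\gamma=s/(s+d)$ and $1/0=\infty$. Define $\varepsilon_n(g)$ as the positive solution of
$$
\varepsilon=\int_0^1\min\Big[a,\Big\{\frac{a^2}{n\,\varepsilon\,g(a)}\Big\}^{\gamma}\Big]\,\mathrm da. \tag{3.1}
$$
The solution exists and is unique, because the right-hand side is continuous and nonincreasing in $\varepsilon$, with values in $(0,1/2]$.

### 3.1. Coverage and length of $\widehat I$

**Theorem 3.1.** *Let $d\ge0$, $0<s\le2$, $L\ge1$ and $0<\alpha<1$. The constants $c_0,b_*,A$ can be chosen, depending only on $\alpha$ and $d$, so that the following hold for every $n\ge1$.*

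*(a) For every $\mathbb P\in\mathcal P$, we have $\mathbb P(\tau_x\in\widehat I)\ge1-\alpha$.*

*(b) There is a constant $B=B(\alpha,d,s,L,\kappa)$ such that, for every censoring profile $g$ and every $\mathbb P\in\mathcal P(g)$,*
$$
\mathbb P\big\{\operatorname{length}(\widehat I)\le B\varepsilon_n(g)\big\}\ge1-\alpha .
$$
*In particular, $\mathbb P\{|\widehat\tau_x-\tau_x|\le B\varepsilon_n(g)\}\ge1-2\alpha$ on $\mathcal P(g)$.*

Equation (3.1) has a simple informal explanation. The layer with marginal survival near $a$ contributes $O(a^2)$ to (1.1). Estimating it at level $\eta$ gives a bias of order $a\eta$ and a variance of order $a^3/\{n\eta^{d/s}g(a)\}$. Setting the variance equal to $\varepsilon$ times the bias gives the second term of the minimum. The first term corresponds to discarding the layer.

### 3.2. A matching lower bound

The next result holds for each fixed censoring law, and it applies even if that law and both margins are known.

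**Theorem 3.2.** *Fix continuous marginal survival functions $S_1,S_2$, common to all covariate values. Fix a law of $X$ satisfying (A3) and any law of $C$, with $C$ independent of $(X,Y)$. Let*
$$
g(a)=\mathbb P\{S_1(C_1)<a,\ S_2(C_2)<a\}.
$$
*For $0<\alpha<1/3$, there is $c=c(\alpha,d,\kappa)>0$ such that, for every $n$, there are two laws $\mathbb P_0,\mathbb P_1\in\mathcal P(g)$ with these ingredients and the following properties.*

*(a) Every estimator $\widetilde\tau$ satisfies $\max_{i=0,1}\mathbb P_i\{|\widetilde\tau-\tau_x|\ge c\,\varepsilon_n(g)\}\ge1/3$.*

*(b) Every interval $I$ with coverage at least $1-\alpha$ under both laws satisfies $\mathbb P_0\{\operatorname{length}(I)\ge c\,\varepsilon_n(g)\}\ge1-3\alpha$.*

Every censoring profile arises in this way, already with $C_2=\infty$. Hence $\varepsilon_n(g)$ is the minimax rate, in probability, over $\mathcal P(g)$. Moreover, two bivariate censoring laws with the same diagonal $g$ lead to the same rate, and knowing the censoring law improves at most the constant.

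### 3.3. When censoring leaves the rate unchanged

**Corollary 3.3.** *(a) The minimax rate over $\mathcal P(g)$ is of the uncensored order $n^{-s/(2s+d)}$ if and only if*
$$
\mathcal J(g)=\int_0^1\Big\{\frac{a^2}{g(a)}\Big\}^{s/(s+d)}\mathrm da<\infty .
$$
*(b) If $g(a)=a^\beta$ with $\beta\ge0$, then*
$$
\varepsilon_n(g)\asymp\begin{cases}n^{-s/(2s+d)},&\beta<3+d/s,\\[2pt] n^{-s/(2s+d)}(\log n)^{(s+d)/(2s+d)},&\beta=3+d/s,\\[2pt] n^{-2/(1+\beta+d/s)},&\beta>3+d/s.\end{cases}
$$
*(c) Let $\bar a=\sup\{a:g(a)=0\}$, with $\sup\emptyset=0$. Then $\varepsilon_n(g)\to\bar a^2/2$.*

For $d=0$, part (a) says that Kendall's tau is estimable at rate $n^{-1/2}$ over $\mathcal P(g)$ exactly when $\int_0^1a^2/g(a)\,\mathrm da<\infty$. The same holds for the untruncated concordance index. The copula itself tolerates much less censoring.

**Proposition 3.4.** *In the setting of Theorem 3.2, suppose that $g(a)=a^\beta$ with $\beta>1$. There is $c>0$ such that, for every $n$ and every estimator $\widetilde{\mathcal C}$,*
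$$
\sup_{\mathbb P\in\mathcal P(g)}\mathbb P\big\{\|\widetilde{\mathcal C}-\mathcal C_x\|_\infty\ge c\,n^{-1/(1+\beta+d/s)}\big\}\ge1/3 .
$$

For $1<\beta<3+d/s$, Kendall's tau is therefore estimable at the uncensored rate, although no estimator of the copula attains that rate in supremum norm over the same class.

## 4. Illustrative examples

In the Koziol–Green model [14], a censored variable satisfies $\mathbb P(C_j>t\mid X=z)=S_{jz}(t)^\beta$. Its censoring proportion is $\beta/(1+\beta)$. By Corollary 3.3, the uncensored rate is attainable for $\tau_x$ exactly when this proportion is strictly below the threshold in Table 1.

**Table 1.** *Critical censoring proportions for Kendall's tau.*

| Censoring scheme | $g(a)$ | General | $d=0$ | $d=1,\ s=2$ |
|---|---|---|---|---|
| Only $Y_1$ censored | $a^\beta$ | $\frac{3s+d}{4s+d}$ | $3/4$ | $7/9$ |
| Both censored, with $C_1,C_2$ independent given $X$ | $a^{2\beta}$ | $\frac{3s+d}{5s+d}$ | $3/5$ | $7/11$ |

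By Proposition 3.4, the copula loses the uncensored rate above $1/2$ in the first scheme and above $1/3$ in the second. The value $1/2$ is familiar from the Kaplan–Meier estimator on the whole line [5].

The censoring in Section 4.1 of [3] follows the first scheme, with proportions up to 60%. At 60%, with $d=1$ and $s=2$, the minimax rate for $\tau_x$ is still $n^{-2/5}$. The minimax rate for the copula is no better than $n^{-1/3}$.

In Section 4.2 of [3], the censoring variable has bounded support, and a fraction $\bar a>0$ of the lifetimes lies beyond it. Consistent estimation over $\mathcal P(g)$ is then impossible. The interval $\widehat I$ keeps its coverage, and its length is $O(\bar a^2)$ with probability at least $1-\alpha$ for large $n$.

## 5. Conclusion and discussion

Under Assumptions (A1) to (A4), equation (3.1) gives the accuracy with which the untruncated Kendall's tau can be learned, from complete data to insufficient follow-up. One procedure attains it for all censoring profiles, whether one or both variables are censored.

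The results concern rates, in the worst case over copulas. The constants produced by the proofs are large, so a practical version of the interval would need a sharper calibration. The procedure requires $s$ and $L$, and the restriction $s\le2$ is used in (2.1) and in Lemma E.1.

The answer is specific to Kendall's tau. Take $d=0$ in the second scheme of Table 1, with known margins and known $\beta$, and put $U_j=S_j(Y_j)$. The observable variable $\delta_1\delta_2(U_1U_2)^{1-\beta}$ has mean $\mathrm E(U_1U_2)$, which determines Spearman's rho. Its second moment is $\mathrm E(U_1U_2)^{2-\beta}\le\mathrm E\,U_1^{4-2\beta}$, which is finite for $\beta<5/2$. In this setting Spearman's rho is estimable at rate $n^{-1/2}$ for all censoring proportions below $5/7$, whereas Theorem 3.2 excludes this for Kendall's tau from $3/5$ onwards. We leave open the analogue of (3.1) for Spearman's rho.

## Appendix A. Assumptions

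Recall that $x=0$. Fix $0<s\le2$, $L\ge1$ and $\kappa\ge1$.

**(A1)** The vectors $Y\in(0,\infty)^2$ and $C\in[0,\infty]^2$ are independent given $X$, and every $F_z$ has continuous margins.

**(A2)** There is a finite $\mathbb R^d$-valued measure $\dot F$ and, for each $h\in(0,1]$, a measure $\nu_h$ of total mass at most $Lh^s$, such that
$$
|F_z-F-z\cdot\dot F|\le\nu_h\qquad\text{for all }|z|\le h .
$$

**(A3)** On the unit ball, $X$ has a density with values in $[1/\kappa,\kappa]$.

**(A4)** For $|z|\le1$ and $a\in(0,1]$, we have $\mathbb P\{S_{1z}(C_1)<a,\ S_{2z}(C_2)<a\mid X=z\}\ge g(a)$.

For $d=0$, Assumptions (A2) and (A3) are void. Assumption (A2) holds with $s=2$ if $F_z$ has a density that is twice continuously differentiable in $z$, and the norm of its Hessian is bounded by a function of $y$ with integral at most $L$. No smoothness in $y$ is needed. A real-valued variable is covered by applying an increasing transformation.

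## Appendix B. Proof of Theorem 3.1

We first suppose that the sample can be extended indefinitely, so that the subsamples are independent Poisson processes. Appendix B.4 removes this supposition.

Let $r_\ell=\mathrm E R_\ell$ and $r=\min_\ell r_\ell$, at the level under consideration. Introduce the measure
$$
H(y,\mathrm dz)=m\,\mathbb P(T\ge y,\ X\in\mathrm dz).
$$
Define $w$ and $w_\ell$ like $\widehat w$ and $\widehat w_\ell$, replacing $R_\ell$ by $r_\ell$ and $\bar X_\ell$ by the centroid of $H(y,\cdot)$ on $hQ_\ell$. When $r(y)>0$,
$$
0\le w(z,y)\le1/r(y),\qquad\int w(z,y)\,(1,z)\,H(y,\mathrm dz)=(1,0). \tag{B.1}
$$
The letter $c$ denotes positive constants. Unless stated otherwise, these and the constants in $\lesssim$ depend only on $d$. We assume $b_*\ge21$.

### Appendix B.1. Accuracy of the pilot

Fix $K$. We show that, outside an event of probability $\lesssim e^{-cb_*}$, a pilot that succeeds at depth $K$ satisfies the following for all $k$:
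$$
a_k/e\le S_j(t_{jk})\le e^2a_k, \tag{B.2}
$$
$$
S\ge\eta_k/e,\qquad\widetilde S/e\le S\le e^7\widetilde S,\qquad r\gtrsim b_kS/\eta_k\qquad\text{on }D_k, \tag{B.3}
$$
$$
S\lesssim\eta_k\qquad\text{on }E_k\setminus D_k. \tag{B.4}
$$
Each step is analysed conditionally on the preceding ones. The word "accurate" has the meaning given before Lemma E.2.

*Step 1.* At a visited point, $-\log\widehat S$ jumps by at most $1/R\le1$. Thus $\widehat S$ lies in $[a_k,ea_k]$ at $t_{jk}$, and (B.2) holds if the two scans are accurate. In particular, $F(E_k)$ and $\sup_{E_k}S$ are at most $e^3a_k$.

*Step 2.* Fix $k$ and $q$, and suppose that the scan is accurate and reaches its endpoint. By (B.2), the hazard $\Lambda$ of $(t_{1,k-1},t_{1k}]$ is at most $4$. The estimated hazard is then at most $6$, so $J\le6q+2$. Moreover, (2.2) gives $R\ge b_kq/e^2$ on this interval.

Cut the interval into at most $2q$ consecutive pieces of hazard $3/q$, followed by a shorter remainder. On each piece, the bias in (E.3) is at most $e\eta/(40a_k)\le1/q$. The martingale $\int\mathbb I(R\ge b_kq/e^2)\,\mathrm d\widehat M$ over a piece has jumps $\lesssim1/(b_kq)$ and predictable variation $\lesssim1/(b_kq^2)$.

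By (E.4), outside an event of probability $\lesssim qe^{-cb_k}$, all these martingales are at least $-1/q$. Every piece then has estimated hazard at least $1/q$, so none fits between two consecutive grid points. Each gap of the grid therefore has hazard at most $6/q$, and
$$
S_1(u_{i-1})-S_1(u_i)\le6e^3\eta. \tag{B.5}
$$

*Step 3.* Suppose that the $J$ scans are accurate and complete. For $u_{i-1}<y_1\le u_i$, inequality (B.5) gives
$$
S(u_i,y_2)\le S(y)\le S(u_i,y_2)+6e^3\eta .
$$
If $0<y_2\le v_i$, the point $(u_i,y_2)$ is visited. Then (2.2), accuracy and $r(y)\ge r(u_i,y_2)$ give (B.3), since $e(1+6e^4)\le e^7$. If $v_i<y_2\le t_{2k}$, the scan ended at a point $y^*$ with $\widehat S(y^*)\le e\eta$. Hence $S(u_i,y_2)\le e^2\eta$, which gives (B.4).

There are at most $b_k^2$ values of $q$, each involving $O(b_k^2)$ scans and pieces. By Lemma E.2(a), the total exceptional probability is $\lesssim\sum_kb_k^4e^{-cb_k}\lesssim e^{-cb_*/2}$.

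### Appendix B.2. Error of the estimator given the pilot

Condition on a pilot of depth $K$ that satisfies (2.3) and (B.2)–(B.4). Take $b_*$ large enough for (B.3) to imply $r\ge1$ on each $D_k$. We prove that
$$
\mathrm E|\widehat\tau_x-\tau_x|\lesssim e^{-2K}. \tag{B.6}
$$

By (B.2), the region outside all the strips contributes $O(a_K^2)$ to $\int S\,\mathrm dF$. By (B.4) and (2.3), the sets $E_k\setminus D_k$ contribute $O(\lambda)$. By symmetry between the two families of strips, it suffices to show that
$$
\mathrm E\Big|\widehat\theta-\sum_k\int_{D_k}S\,\mathrm dF\Big|\lesssim\lambda. \tag{B.7}
$$
On $D_k$, the objects of Lemma E.1 are taken at level $\eta_k$.

*The last subsample.* Its doubly uncensored observations have intensity $H(y,\mathrm dz)\Phi_z(\mathrm dy)$. Given the other subsample, $\widehat\theta$ is therefore a Poisson sum with mean
$$
\bar\theta=\sum_k\int_{D_k}\int\bar S(y)^2\,\widehat w(z,y)\,H(y,\mathrm dz)\,\Phi_z(\mathrm dy).
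$$
Its conditional variance is the same expression with $\bar S^2\widehat w$ squared. We have $\bar S\lesssim S$ by (B.3), and $\mathrm E\int\widehat w^2H(y,\mathrm dz)\lesssim1/r(y)$ by Lemma E.3. Lemma E.1(b) and (B.3) then yield
$$
\mathrm E(\widehat\theta-\bar\theta)^2\lesssim\sum_k\int_{D_k}\frac{S^4}{r}\,\mathrm d\Phi^*\lesssim\sum_k\frac{a_k^3\eta_k}{b_k}=\lambda\sum_ka_k\eta_k\le\lambda^2. \tag{B.8}
$$

*Smoothing bias.* We next replace $\Phi_z$ by $\Phi$ in $\bar\theta$, writing $\widehat w=w+(\widehat w-w)$. For the part containing $w$, the term $z\cdot\dot\Phi$ integrates to zero by (B.1). The error on $D_k$ is thus $\lesssim\int_{D_k}S^2\,\mathrm d\rho$. For the other part, Lemmas E.1(b) and E.3 bound the expected absolute error by a multiple of
$$
\int_{D_k}S^2r^{-1/2}(S/\eta_k)^{1/2}\,\mathrm d\rho\lesssim\int_{D_k}S^2\,\mathrm d\rho\lesssim a_k\eta_k .
$$
With $W(y)=\sum_\ell\widehat w_\ell(y)r_\ell(y)$, we obtain
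$$
\mathrm E\Big|\bar\theta-\sum_k\int_{D_k}(\bar S/S)^2\,W\,S\,\mathrm dF\Big|\lesssim\lambda. \tag{B.9}
$$

*Linearization.* Fix $y\in D_k$ and put $\omega=\eta_k/S(y)$, so that $1/r(y)\lesssim\omega\le e$. By Lemma E.1(a) and (c),
$$
\int_{\Gamma[y]}r^{-p}\,\mathrm d\Lambda^*\lesssim r(y)^{-p},\qquad p=1,2. \tag{B.10}
$$
With the martingales $M_i$ of Appendix E, define
$$
Z=\log\frac{S(y)}{\widehat S(y)},\qquad\zeta(y)=\sum_i\int_{\Gamma[y]}w(X_i,t)\,\mathrm dM_i(t),\qquad\xi(y)=\sum_\ell w_\ell(y)\{R_\ell(y)-r_\ell(y)\}.
$$
Equations (B.1) and (B.10) give $\mathrm E\zeta^2+\mathrm E\xi^2\lesssim\omega$.

By (E.3), $Z-\zeta$ is almost surely the sum of two terms. The first is $\sum_i\int(\widehat w-w)\,\mathrm dM_i$. By Lemma E.3 and the Cauchy–Schwarz inequality, its second moment is at most
$$
\int_{\Gamma[y]}\sum_\ell\mathrm E\{R_\ell(\widehat w_\ell-w_\ell)^2\}\,\mathrm d\Lambda^*\lesssim\int_{\Gamma[y]}r^{-2}\,\mathrm d\Lambda^*\lesssim\omega^2 .
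$$
The second is bounded in absolute value by $\rho_\Gamma(\Gamma[y])+\int_{\Gamma[y]}\mathbb I(R=0)\,\mathrm d\Lambda$. Its $L^2$ norm is $\lesssim\omega$, because $\mathbb P(R=0)^{1/2}\lesssim1/r$. Thus $\|Z-\zeta\|_2\lesssim\omega$ and $\mathrm EZ^2\lesssim\omega$.

By (2.1), $W=\mathbb I(R\ge1)-\sum_\ell\widehat w_\ell(R_\ell-r_\ell)$. Lemma E.3 therefore gives $\mathrm E|W-1+\xi|\lesssim\omega$. By (B.3), $(\bar S/S)^2$ is the minimum of $e^{-2Z}$ and a number in $[e^2,e^{18}]$. It is therefore bounded, and it equals both $1+O(|Z|)$ and $1-2Z+O(Z^2)$. Combining these facts,
$$
\mathrm E\big|(\bar S/S)^2W-1+2\zeta+\xi\big|\lesssim\eta_k/S(y).
$$
Integrating against $S\,\mathrm dF$ and summing over $k$ gives $O(\lambda)$. In view of (B.8) and (B.9), it remains to bound the centred variable
$$
\mathcal L=\sum_k\int_{D_k}(2\zeta+\xi)\,S\,\mathrm dF .
$$

*Covariance between layers.* The variable $2\zeta(y)+\xi(y)$ is the centred Poisson sum of
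$$
\psi_y=2\int_{\Gamma[y]}w(X,t)\,\mathrm dM(t)+w(X,y)\,\mathbb I(T\ge y).
$$
The covariance of two such sums is $m\,\mathrm E(\psi_y\psi_{y'})$. Let $V$ be the last point of $\Gamma[y]$ at which the individual is at risk. Then
$$
|\psi_y|\le2w(X,V)\,\mathbb I(\text{failure on }\Gamma[y])+w(X,y)\,\mathbb I(T\ge y)+2\int_{\Gamma[V]}w(X,t)\,\Lambda^*(\mathrm dt). \tag{B.11}
$$
On $\Gamma[y]$ we have $w(z,t)\le3S(y)/\{r(y)S(t)\}$. Lemma E.1(c) then gives $|\psi_y|\lesssim S(y)/\{r(y)S(V)\}$.

Now let $y\in D_k$ and $y'\in D_{k'}$ with $k\le k'$, and let $V'$ correspond to $y'$. We claim that
$$
S(y)/S(V)\le\{e^3a_k/S(V')\}^{1/2}.
$$
If $S(V')\le e^3a_k$, this holds because the left-hand side is at most one. Otherwise, (B.2) shows that $V'$ lies on the first axis before $t_{1,k-1}$. The two paths coincide there, so $V=V'$, and the claim follows from $S(y)\le e^3a_k$. Consequently,
$$
m\,\mathrm E|\psi_y\psi_{y'}|\lesssim\frac{a_k^{1/2}}{r(y)}\;m\,\mathrm E\{|\psi_{y'}|\,S(V')^{-1/2}\}.
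$$

Apply (B.11) to $y'$ in the last expectation. By (B.1), the first two terms contribute at most $2\int_{\Gamma[y']}S^{-1/2}\,\mathrm d\Lambda^*+S(y')^{-1/2}$. For the third term, take $t\in\Gamma[y']$ and $z$ with $w(z,t)>0$. Lemma E.1(a) gives
$$
\mathbb P\{S(V')\le v\mid X=z,\ T\ge t\}\le3v/S(t),\qquad v>0 .
$$
The conditional mean of $S(V')^{-1/2}$ is thus $\lesssim S(t)^{-1/2}$. So the third term also contributes a multiple of $\int_{\Gamma[y']}S^{-1/2}\,\mathrm d\Lambda^*$ at most, and this integral is $\lesssim S(y')^{-1/2}$. We conclude that
$$
\mathrm E\mathcal L^2\lesssim\sum_{k\le k'}\int_{D_k}\frac Sr\,\mathrm dF\int_{D_{k'}}(a_kS)^{1/2}\,\mathrm dF\lesssim\sum_k\frac{a_k\eta_k}{b_k}\sum_{k'\ge k}a_k^{1/2}a_{k'}^{3/2}\lesssim\lambda\sum_ka_k\eta_k\le\lambda^2 .
$$
This proves (B.7), and hence (B.6).

### Appendix B.3. Depth reached by the pilot

Let $\mathbb P\in\mathcal P(g)$ and $\varepsilon=\varepsilon_n(g)$. In this subsection, constants may depend on $\alpha,d,s,L,\kappa$. We show that, if $\lambda/\varepsilon$ exceeds a sufficiently large constant, then
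$$
\mathbb P(\text{the pilot fails at depth }K)\lesssim\varepsilon/\lambda. \tag{B.12}
$$

Let $\varphi(a)$ be the integrand in (3.1). Since $g$ is nondecreasing and $\gamma\le1$,
$$
\varphi(a)\ge(a/a')^2\varphi(a')\qquad\text{for }a\le a'. \tag{B.13}
$$
Put $\varphi_k=\varphi(a_k/20)$ and $g_k=g(a_k/20)$. Integrating (B.13) over the intervals $[a_{k+1}/20,a_k/20]$ gives $\sum_ka_k\varphi_k\lesssim\varepsilon$. We may therefore assume that $\sum_ka_k\varphi_k\le\lambda/8$. For $k\le K$, this gives $\varphi_k\le a_k/(8b_k)<a_k/20$. The minimum defining $\varphi_k$ is then its second term, so that
$$
n\,g_k\,\varphi_k^{1+d/s}=b_k\lambda/(400\,\varepsilon).
$$

Take a level $\eta\in[\varphi_k,a_k]$ and a point $y$ with $S(y)\ge\eta/10$ and $S_j(y_j)\ge a_k/10$ for $j=1,2$. For $|z|\le h$, Lemma E.1(a) gives $S_{jz}(y_j)\ge a_k/20$. Hence $\mathbb P(C\ge y\mid X=z)\ge g_k$ by (A4). Assumption (A3) now yields $r(y)\gtrsim n\eta^{d/s}g_kS(y)$, and therefore
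$$
r(y)\ge8b_k'S(y)/\eta,\qquad\text{where }b_k'=c\,b_k\lambda/\varepsilon. \tag{B.14}
$$
For large $\lambda/\varepsilon$ we have $b_k'\ge b_k$, and (B.14) is the hypothesis of Lemma E.2(b).

That lemma applies first to the two scans of Step 1, with $k=K$ and $\eta=a_K$. If they are complete and accurate, then (B.2) holds. All later scans for layer $k$ then stay where $S_j(y_j)\ge a_k/e$.

In Steps 2 and 3, consider $q=\lfloor\min(b_k^2,a_k/\varphi_k)\rfloor$. This integer lies in $[b_k,b_k^2]$ and gives $\eta\ge\varphi_k$, so the lemma applies again. A complete and accurate scan in Step 2 reaches its endpoint, since otherwise $S(y^*)\le e^2\eta<a_k/e$. Step 3 then has at most $6q+2$ scans.

Thus these values of $q$ are all admissible, outside an event of probability
$$
\lesssim\sum_kb_k^2\exp(-c\,b_k\lambda/\varepsilon)\lesssim\varepsilon/\lambda .
$$
When they are admissible,
$$
\sum_ka_k\eta_k\le\sum_k\big(2\lambda/b_k+2a_k\varphi_k\big)\le\lambda ,
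$$
so (2.3) holds. This proves (B.12).

### Appendix B.4. Conclusion of the proof

For (a), condition on $\widehat K$, which is independent of pilot $0$ and of the last two subsamples. The interval $[-1,1]$ always covers $\tau_x$. Choose $b_*$ so that the exceptional event of Appendix B.1 has probability at most $\alpha/2$. By (B.6) and Markov's inequality, we can choose $A\ge1$ so that the remaining probability of non-coverage is at most $\alpha/2$. Reporting $[-1,1]$ when the subsample sizes exceed $n$ can only increase the coverage.

For (b), let $B_1$ be a large constant. Let $K^*$ be the largest $K\ge1$ with $e^{-2K}/b_*\ge B_1\varepsilon$, and let $K^*=0$ if there is none. Sum (B.12) over $K\le K^*$ and over the pilots. For $B_1$ large, this gives $\mathbb P(\widehat K<K^*)\le\alpha/3$. By exchangeability of the pilots,
$$
\mathbb P(K^{(0)}<\widehat K)\le1/(N+1)\le\alpha/3 .
$$
The total subsample size is Poisson with mean $n/2$, so it exceeds $n$ with probability at most $e^{-n/6}$. Outside these three events,
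$$
\operatorname{length}(\widehat I)\le2Ae^{-2K^*}\le2Ae^2b_*B_1\varepsilon .
$$
This proves (b) when $e^{-n/6}\le\alpha/3$. For the finitely many other values of $n$, we have $\varepsilon_n(g)\ge\varepsilon_n(1)>0$ and $\operatorname{length}(\widehat I)\le2A$, so it suffices to enlarge $B$. ∎

## Appendix C. Proofs of Theorem 3.2 and Proposition 3.4

In this appendix, $a_k=2^{-k}$ and $I_k=(a_k/2,a_k)$ for $k\ge0$. Constants depend only on $d$ and $\kappa$.

### Appendix C.1. A family of conditional copulas

Let $f_k$ be the increasing affine map of $I_k$ onto $(-1,1)$. Given $X=z$, let $(U_1,U_2)$ have density
$$
|I_k|^{-1}\{1+\vartheta_k(z)f_k(u_1)f_k(u_2)\}\qquad\text{on }I_k\times I_k ,
$$
and density zero outside these squares, where $0\le\vartheta_k\le1$. Both margins are uniform. Put $Y_j=\inf\{t:S_j(t)\le U_j\}$, so that $Y_j$ has survival function $S_j$ and $S_j(Y_j)=U_j$.

Two points in different squares are concordant. Within a square, the copula is of Farlie–Gumbel–Morgenstern type, with Kendall's tau $2\vartheta_k/9$. Let $\mathbb P_0$ correspond to $\vartheta_k\equiv0$ and $\mathbb P_1$ to a general choice. Then
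$$
\tau_x(\mathbb P_1)-\tau_x(\mathbb P_0)=\frac1{18}\sum_ka_k^2\,\vartheta_k(0). \tag{C.1}
$$

To compare the laws of the data, reveal $X$, $C$ and the index $k$ of the square. Their joint law is the same under $\mathbb P_0$ and $\mathbb P_1$. If $S_1(C_1)\ge a_k$, then $Y_1$ is censored at $C_1$ whatever the value of $U_1\in I_k$. The observation then depends only on $U_2$, which is uniform on $I_k$ under both laws. The same argument applies if $S_2(C_2)\ge a_k$. In the remaining case, which has probability $g(a_k)$, reveal $(U_1,U_2)$ as well. The chi-square divergence for one observation thus satisfies
$$
\chi^2\le\sum_ka_k\,g(a_k)\,\mathrm E\,\vartheta_k(X)^2. \tag{C.2}
$$

Let $\mathcal K$ be a set of positive integers, and let $\eta_k\le a_k$, $k\in\mathcal K$, be distinct powers of two. Fix a smooth function $\phi:\mathbb R^d\to[0,1]$ equal to $1$ for $|z|\le1/2$ and to $0$ for $|z|\ge1$. For some $0<t\le1/4$, take
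$$
\vartheta_k(z)=t\,(\eta_k/a_k)\,\phi\big(z/\eta_k^{1/s}\big)\quad\text{for }k\in\mathcal K,\qquad\vartheta_k=0\quad\text{otherwise}.
$$

For $|z|\le h$, we can have $\vartheta_k(z)\ne\vartheta_k(0)$ only if $\eta_k<(2h)^s$. Hence $|F_z-F|$ is dominated by a single measure of mass
$$
\frac t2\sum_{\eta_k<(2h)^s}\eta_k\le t(2h)^s\le Lh^s .
$$
So (A2) holds with $\dot F=0$, and both laws belong to $\mathcal P(g)$. By (A3), inequality (C.2) becomes
$$
n\chi^2\lesssim t^2\sum_{k\in\mathcal K}n\,g(a_k)\,\eta_k^{2+d/s}/a_k. \tag{C.3}
$$

### Appendix C.2. Choice of the perturbation

Let $\varepsilon=\varepsilon_n(g)$ and let $\varphi$ be the integrand in (3.1). By (B.13), $\varepsilon\le4\sum_{k\ge1}a_k\varphi(a_k)$. Round each $\varphi(a_k)$ down to a power of two, $\eta_k$. Among indices with the same value of $\eta_k$, keep only the smallest, and call the resulting set $\mathcal K$. Each of these two operations loses at most a factor two. Thus
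$$
\Sigma=\sum_{k\in\mathcal K}a_k\eta_k\ge\varepsilon/16 .
$$

Take $t=t_0\varepsilon/(16\Sigma)\le t_0$, where $t_0\le1/4$. By (C.1), the two values of $\tau_x$ differ by $t_0\varepsilon/288$. Since $\eta_k\le\varphi(a_k)$, we have $n\,g(a_k)\eta_k^{1+d/s}\le a_k^2/\varepsilon$. Hence (C.3) gives
$$
n\chi^2\lesssim t^2\Sigma/\varepsilon\le t_0^2 .
$$
The Kullback–Leibler divergence between the laws of the two samples is at most $n\chi^2$. By Pinsker's inequality, we can choose $t_0=t_0(\alpha,d,\kappa)$ so that their total variation distance is at most $\alpha$.

Put $c=t_0/576$. The two events $\{|\widetilde\tau-\tau_x(\mathbb P_i)|<c\varepsilon\}$ are disjoint. One of them therefore fails, under its own law, with probability at least $(1-\alpha)/2\ge1/3$. This proves (a). An interval as in (b) contains both values of $\tau_x$ with $\mathbb P_0$-probability at least $1-3\alpha$. This proves Theorem 3.2. ∎

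For Proposition 3.4, let $k\ge1$ be the smallest index with $a_k\le n^{-1/(1+\beta+d/s)}$. Take $\mathcal K=\{k\}$, $\eta_k=a_k$ and $t=t_0$. Then (C.3) again gives $n\chi^2\lesssim t_0^2$. At the centre of $I_k\times I_k$, the two survival copulas at $x$ differ by $t_0a_k/32$. The copulas differ by the same amount at the reflected point, and the argument for (a) applies. ∎

## Appendix D. Proof of Corollary 3.3

Write $\varepsilon=\varepsilon_n(g)$. If $n\varepsilon$ were bounded along a subsequence, (3.1) would bound $\varepsilon$ away from zero along it, which is contradictory. Thus $n\varepsilon\to\infty$, and (c) follows from (3.1) by dominated convergence.

Multiplying (3.1) by $(n\varepsilon)^\gamma$ gives
$$
n^\gamma\varepsilon^{1+\gamma}=\int_0^1\min\big[a(n\varepsilon)^\gamma,\{a^2/g(a)\}^\gamma\big]\,\mathrm da\longrightarrow\mathcal J(g)\in(0,\infty].
$$
Since $\gamma/(1+\gamma)=s/(2s+d)$, this proves (a).

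For $g(a)=a^\beta$, the integral $\mathcal J(g)$ is finite exactly when $\beta<3+d/s$. Otherwise, the two terms of the minimum in (3.1) cross at $a_*=(n\varepsilon)^{-1/(\beta-1+d/s)}$. If $\beta>3+d/s$, the integral in (3.1) is of order $a_*^2$. If $\beta=3+d/s$, it equals $(n\varepsilon)^{-\gamma}\{1/2+\log(1/a_*)\}$ for large $n$. Solving for $\varepsilon$ in each case gives (b). ∎

## Appendix E. Auxiliary lemmas

Only (A1) and (A2) are assumed here. On a given path, let $\Lambda_z(\mathrm dt)=-\mathrm d\log S_z(t)$ be the hazard of $Y^u$ given $X=z$, and let $\Lambda=\Lambda_0$.

The first lemma controls hazards where $S$ is small. Its first step is a version for measures of Glaeser's inequality [11] for nonnegative smooth functions.

**Lemma E.1.** *There is an absolute constant $c_0>0$ such that, for every level $\eta$, the following hold on $\Omega=\{y:S(y)\ge\eta/10\}$ for all $|z|\le h$. The measures introduced in (b) and (c) do not depend on $z$.*

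*(a) We have $1/2\le S_z/S\le3/2$. Consequently, $r(t)\ge r(y)S(t)/\{3S(y)\}$ whenever $t\le y\in\Omega$.*

*(b) There are a vector measure $\dot\Phi$ and measures $\rho,\Phi^*$ such that*
$$
|\Phi_z-\Phi-z\cdot\dot\Phi|\le\rho,\qquad|\Phi_z-\Phi|\lesssim(S/\eta)^{1/2}\rho,\qquad\Phi_z\le\Phi^* .
$$
*If $D\subset\Omega$ and $\max\{\eta,F(D),\sup_DS\}\le a$, then $\int_DS^2\,\mathrm d\rho\lesssim a\eta$ and $\int_DS\,\mathrm d\Phi^*\lesssim a$.*

*(c) On each path there are a vector measure $\dot\Lambda$ and measures $\rho_\Gamma,\Lambda^*$ such that $|\Lambda_z-\Lambda-z\cdot\dot\Lambda|\le\rho_\Gamma$ and $\Lambda_z\le\Lambda^*$. For $y\in\Omega$ on the path and $p\ge1/2$,*
$$
\rho_\Gamma(\Gamma[y])\le\frac{\eta}{40\,S(y)},\qquad\int_{\Gamma[y]}S^{-p}\,\mathrm d\Lambda^*\lesssim S(y)^{-p}.
$$

*Proof.* Put $\eta_0=c_0\eta=Lh^s$. Let $\pi$ be the smallest measure dominating all $|F_z-F|$ with $|z|\le h$. It exists because these measures are dominated by $h|\dot F|+\nu_h$.

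For $\eta_0\le a\le1$, let $v=(a/\eta_0)^{1/s}$. Then $v\ge(a/\eta_0)^{1/2}$ and $vh\le1$. Since $F_{vz}$ and $F_{-vz}$ are nonnegative, (A2) gives $v|z\cdot\dot F|\le F+\nu_{vh}$. Thus $\pi\le(F+\nu_{vh})/v+\nu_h$, and so
$$
\pi(D)\le3(a\eta_0)^{1/2}\qquad\text{whenever }a\ge\max\{F(D),\eta_0\}. \tag{E.1}
$$

Applied to a quadrant, (E.1) shows that $\Delta=S_z-S$ satisfies $|\Delta|\le3(S\eta_0)^{1/2}\le S/2$ on $\Omega$, provided $c_0\le1/360$. This gives the first claim of (a). The second follows because $\mathbb P(C\ge y\mid X=z)$ is nonincreasing in $y$.

For (b), use the identity
$$
\Phi_z-\Phi=\frac{F_z-F}{S}-\frac{\Delta\,F}{S^2}+\frac{\Delta^2F}{S^2S_z}-\frac{\Delta\,(F_z-F)}{S\,S_z}.
$$
With $\dot S(y)=\dot F([y,\infty))$, define
$$
\dot\Phi=\frac{\dot F}{S}-\frac{\dot S\,F}{S^2},\qquad\rho=20\Big(\frac{\nu_h}{S}+\frac{\eta_0F}{S^2}+\frac{\eta_0^{1/2}\pi}{S^{3/2}}\Big),\qquad\Phi^*=\frac{2(F+\pi)}{S}. \tag{E.2}
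$$
The first inequality in (b) follows from the identity, (A2), the bound on $\Delta$ and $|\Delta-z\cdot\dot S|\le\eta_0$. The second follows from
$$
|\Phi_z-\Phi|\le2\pi/S+6\eta_0^{1/2}F/S^{3/2},
$$
and the third from (a). The two integral bounds follow from (E.1).

For (c), repeat this computation with $F_z,F,\dot F,\nu_h,\pi$ replaced by their images under $y\mapsto y^u$. Split $\Gamma[y]$ into the pieces on which $\sigma\le S<e\sigma$, for $\sigma=e^iS(y)$ and $i\ge0$. The preimage of such a piece has $F$-measure at most $e\sigma$. By (E.1) and (E.2), the piece has $\rho_\Gamma$-measure $O(\eta_0/\sigma)$ and $\Lambda^*$-measure $O(1)$, with absolute constants that do not depend on $c_0$. Sum over $i$ and take $c_0$ small enough. ∎

Fix a path and condition on the size and the covariates of a subsample. Since $Y^u$ has a continuous law and is independent of $C^u$ given $X$, the processes
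$$
M_i(t)=\delta_i^u\,\mathbb I(T_i^u\le t)-\int_{\Gamma[t]}\mathbb I(T_i\ge t')\,\Lambda_{X_i}(\mathrm dt')
$$
are orthogonal martingales in the filtration of the censored data along the path. The weights $\widehat w$ are predictable. Put
$$
\widehat M=\sum_i\int\widehat w(X_i,\cdot)\,\mathrm dM_i,\qquad\widetilde\Lambda(\mathrm dt)=\sum_i\widehat w(X_i,t)\,\mathbb I(T_i\ge t)\,\Lambda_{X_i}(\mathrm dt).
$$
On $\Omega$, equation (2.1) and Lemma E.1(c) give
$$
-\log\widehat S(t+)=\widehat M(t)+\widetilde\Lambda(\Gamma[t]),\qquad|\widetilde\Lambda-\mathbb I(R\ge1)\Lambda|\le\rho_\Gamma,\qquad\widetilde\Lambda\le\Lambda^*. \tag{E.3}
$$
Where $R\ge1$, the jumps of $\widehat M$ are at most $1/R$, and $\mathrm d\langle\widehat M\rangle\le\mathrm d\widetilde\Lambda/R$.

We use Bernstein's inequality for martingales [19, Lemma 2.1]. If a locally square integrable martingale $M$ starts at zero, has jumps bounded by $v_1$ and satisfies $\langle M\rangle\le v_2$, then
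$$
\mathbb P(\sup|M|\ge v)\le2\exp\Big\{-\frac{v^2}{2(v_2+v_1v)}\Big\}. \tag{E.4}
$$

Call a scan *accurate* if $|\log(\widehat S/S)|\le1$ and $r\ge R/2$ at every point that it visits.

**Lemma E.2.** *Consider an $(\eta,b)$-scan with a fixed path and a fixed endpoint $y^\circ$.*

*(a) The probability that it is not accurate is $\lesssim e^{-cb}$.*

*(b) Let $b'\ge b$. Suppose that $r(t)\ge8b'S(t)/\eta$ at all points $t\le y^\circ$ of the path with $S(t)\ge\eta/10$. Then the scan is complete and accurate outside an event of probability $\lesssim e^{-cb'}$.*

*Proof.* For (a), let $\sigma$ be the last point up to which the scan runs and $|\log(\widehat S/S)|\le1$ holds. The interval $\Gamma[\sigma]$, taken to be empty if the scan does not start, is predictable. On it we have $S\ge\eta/e$ and $R\ge\max\{b,\,bS/(e\eta)\}$.

The martingale $\widehat M$ stopped at $\sigma$ has jumps at most $1/b$. By Lemma E.1(c), its predictable variation is at most
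$$
\frac{e\eta}{b}\int_{\{S\ge\eta/e\}}S^{-1}\,\mathrm d\Lambda^*\lesssim\frac1b .
$$
By (E.4), it stays within $1/4$ of zero outside an event of probability $2e^{-cb}$. Equation (E.3) then gives $|\log\{\widehat S(\sigma+)/S(\sigma)\}|\le1/2$. Since $S$ is continuous, the bound $|\log(\widehat S/S)|\le1$ persists slightly beyond $\sigma$. Hence $\sigma$ is the last point of the scan.

Along the path, each $R_\ell$ can be represented as $\Pi_\ell(r_\ell)$ for a unit Poisson process $\Pi_\ell$. Chernoff's bound on a geometric grid shows that, outside an event of probability $\lesssim e^{-cb}$,
$$
v/2\le\Pi_\ell(v)\le2v\qquad\text{for all }v\ge b/4\text{ and all }\ell. \tag{E.5}
$$
At a visited point we have $R_\ell\ge b$. Then (E.5) forces $r_\ell\ge b/4$, and hence $r_\ell\ge R_\ell/2$. This proves (a).

For (b), suppose that the $(\eta,b')$-scan is accurate and that (E.5) holds with $b'$ in place of $b$. Then $R(t)\ge4b'S(t)/\eta$ at all points $t\le y^\circ$ with $S(t)\ge\eta/10$. In particular, the scan visits the origin.

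If the scan ends at $y^*<y^\circ$, then $S(y^*)\ge\widehat S(y^*)/e\ge\eta/e$. Since $4>e$, the second condition in (2.2) still holds just beyond $y^*$. Thus $\widehat S(y^*+)<\eta$, and the scan is complete. The $(\eta,b)$-scan then visits exactly the same points. ∎

**Lemma E.3.** *If $r(y)\ge1$, then $\|r_\ell(y)\{\widehat w_\ell(y)-w_\ell(y)\}\|_4\lesssim r(y)^{-1/2}$ for every $\ell$.*

*Proof.* The variables $R_\ell/r_\ell$ and $R_\ell\bar X_\ell/(hr_\ell)$ are Poisson sums of bounded terms, divided by $r_\ell$. Their deviations from their means have $L^4$ norm $\lesssim r^{-1/2}$.

On the event that $|R_\ell/r_\ell-1|\le1/2$ for all $\ell$, each $r_\ell\widehat w_\ell$ is a Lipschitz function of these variables. At their means, this function equals $r_\ell w_\ell$. The complementary event has probability $\lesssim e^{-cr}$. On it, apply the Cauchy–Schwarz inequality, using $r_\ell w_\ell\le1$ and the fact that $r_\ell\widehat w_\ell\le r_\ell/\max(R_\ell,1)$ has a bounded eighth moment. ∎

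## References

[1] Beran, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, Univ. California, Berkeley.

[2] Bladt, M. (2026). Statistics of multivariate extremes under random censoring. arXiv:2609.37904.

[3] Bouezmarni, T., Camirand Lemyre, F. and El Ghouch, A. (2019). Estimation of a bivariate conditional copula when a variable is subject to random right censoring. *Electron. J. Stat.* **13** 5044–5087.

[4] Campbell, G. and Földes, A. (1982). Large-sample properties of nonparametric bivariate estimators with censored data. In *Nonparametric Statistical Inference. Colloq. Math. Soc. János Bolyai* **32** 103–121. North-Holland, Amsterdam.

[5] Chen, K. and Lo, S.-H. (1997). On the rate of uniform convergence of the product-limit estimator: strong and weak laws. *Ann. Statist.* **25** 1050–1087.

[6] Dabrowska, D. M. (1988). Kaplan–Meier estimate on the plane. *Ann. Statist.* **16** 1475–1489.

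[7] Datta, S., Bandyopadhyay, D. and Satten, G. A. (2010). Inverse probability of censoring weighted U-statistics for right-censored data with an application to testing hypotheses. *Scand. J. Stat.* **37** 680–700.

[8] Derumigny, A. and Fermanian, J.-D. (2019). On kernel-based estimation of conditional Kendall's tau: finite-distance bounds and asymptotic behavior. *Depend. Model.* **7** 292–321.

[9] Ertefaie, A., Li, Y. and van der Laan, M. J. (2026). Nonparametric estimation of the bivariate survival function under right censoring. arXiv:2612.23427.

[10] Gijbels, I., Veraverbeke, N. and Omelka, M. (2011). Conditional copulas, association measures and their applications. *Comput. Statist. Data Anal.* **55** 1919–1932.

[11] Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* **13** 203–210.

[12] Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* **78** 2021–2042.

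[13] Komiyama, Y. and Matsuda, Y. (2026). Partial identification of the concordance index under dependent right censoring. arXiv:2612.19909.

[14] Koziol, J. A. and Green, S. B. (1976). A Cramér–von Mises statistic for randomly censored data. *Biometrika* **63** 465–474.

[15] Lakhal, L., Rivest, L.-P. and Beaudoin, D. (2009). IPCW estimator for Kendall's tau under bivariate censoring. *Int. J. Biostat.* **5** Article 8.

[16] Li, G. and Doss, H. (1995). An approach to nonparametric regression for life history data using local linear fitting. *Ann. Statist.* **23** 787–823.

[17] Oakes, D. (2008). On consistency of Kendall's tau under censoring. *Biometrika* **95** 997–1001.

[18] Uno, H., Cai, T., Pencina, M. J., D'Agostino, R. B. and Wei, L. J. (2011). On the C-statistics for evaluating overall adequacy of risk prediction procedures with censored survival data. *Stat. Med.* **30** 1105–1117.

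[19] van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23** 1779–1801.

[20] Veraverbeke, N., Omelka, M. and Gijbels, I. (2011). Estimation of a conditional copula and association measures. *Scand. J. Stat.* **38** 766–780.

[21] Wang, W. and Wells, M. T. (2000). Estimation of Kendall's tau under censoring. *Statist. Sinica* **10** 1199–1215.
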